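# Relative error regression under arbitrarily dependent censoring: identification and the minimax uniform rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a lifetime $T$ and a censoring time $C$ follow nonparametric multiplicative regression models whose pair of errors is independent of a covariate $X\in\mathbb R^d$. The joint law of the errors is unknown: we assume no independence, copula, density or moment. Under a nondegeneracy condition, we estimate the relative error regression function, up to a constant factor, at the uniform rate $(\log n/n)^{s/(2s+d)}$. This is the minimax rate for uncensored data. The estimator adapts to the smoothness $s>0$, and finite-sample confidence bands are given. When censoring does not depend on $X$, the condition only requires some uncensored observations at each covariate value. Otherwise it excludes the Koziol–Green situation, which we show to be the exact obstruction to identification. Sharp bounds are obtained for the remaining factor.

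*Keywords*: Accelerated failure time. Competing risks. Dependent censoring. Minimax rate. Relative error. V-C classes.

## 1. Introduction

Let $(X_i,T_i,C_i)_{1\le i\le n}$ be independent copies of $(X,T,C)$, where $X$ takes values in $\mathcal C=[0,1]^d$, $T>0$ is a lifetime and $C>0$ is a censoring time. We observe only $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. The predictor of $T$ with the smallest mean squared relative error is (Park and Stefanski, 1998)
$$r(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}. \tag{1.1}$$

Bouhadjera, Ould Saïd and Remita (2019) start from a regression model whose error is independent of $X$, and estimate $r$ with Kaplan–Meier weights. They assume that $C$ is independent of $(T,X)$. They note that this may seem strong, but that it ensures identifiability. The usual relaxation, independence given $X$, still rules out dropout caused by unrecorded poor health. Without further structure it cannot be checked from the data (Tsiatis, 1975).

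We ask whether any independence between $T$ and $C$ is needed once the regression errors are independent of the covariate. Our model is
$$T=e^{a(X)+\xi},\qquad C=e^{b(X)+\eta},\qquad (\xi,\eta)\sim Q\ \text{ independent of }X. \tag{1.2}$$
The functions $a,b$ are unknown and continuous, and $Q$ is an unknown law on $\mathbb R^2$. The case $b=0$ describes censoring that does not depend on the covariate.

The multiplicative form is the natural one for relative errors (Chen *et al.*, 2010), since it makes $(T-r(X))/T$ independent of $X$. Whenever (1.1) is defined,
$$r(x)/r(x')=e^{a(x)-a(x')}. \tag{1.3}$$
We use (1.3) as the definition of this ratio when the inverse moments are infinite. Put $Z=\log Y$. Taking $Z=Y$ instead gives the corresponding results on $a$ and $b$ for additive models.

Most work on dependent censoring restricts the copula. It is known in Zheng and Klein (1995), parametric in Czado and Van Keilegom (2023), and Archimedean in Tedesco (2026). Shih, Lo and Wilke (2026) leave it free and identify ratios of partial effects under an exclusion restriction. Lin, Robins and Wei (1996) also leave it free, but need $C$ to be observed for every subject. Heckman and Honoré (1989) and Abbring and van den Berg (2003) obtain identification through behaviour near time zero, and Fermanian (2003) studies kernel estimators in that framework.

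The closest works are Lewbel and Linton (2002), for a fixed censoring point, and Lee and Lewbel (2013). The latter identify model (1.2) under a rank condition and propose sieve estimation. We owe to these two papers the idea of using the identity
$$\nabla\,\mathbb E[\psi(Z)\mid X=x]=\mathbb E[\delta\psi'(Z)\mid X=x]\,\nabla a(x)+\mathbb E[(1-\delta)\psi'(Z)\mid X=x]\,\nabla b(x). \tag{1.4}$$
We know of no published minimax rate for model (1.2).

Estimating the terms of (1.4) and integrating meets three difficulties. For general $Q$, the coefficients in (1.4) may jump however smooth $a$ and $b$ are. For smoothness $s<1$, the gradients need not exist. Finally, joining local estimates of bandwidth $h$ adds up about $1/h$ errors. We show that none of this affects the rate. The main step is to join the local estimates along the range of $a-b$, rather than along a path in $\mathcal C$. Each part of the law of $\eta-\xi$ is then crossed a bounded number of times, and the leading errors telescope.

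Section 2 defines the estimator. Section 3 states the hypotheses and results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Definition of the estimator

Fix $B\ge1$ and an integer $k\ge1$. Throughout, "polynomial" means polynomial of degree at most $k$, and cubes and rectangles are closed and parallel to the axes. We write $|S|$ for Lebesgue measure and $\operatorname{osc}g$ for the diameter of the range of $g$. Put
$$\lambda_n=\frac{\log n}{n},\qquad \varepsilon_h=\sqrt{\lambda_n/h^d}.$$
Let $\Theta$ be one of the two classes of triples $\theta=(a,b,Q)$ defined in Section 3.

**Weights.** Let $\mathcal S$ be the class of sets cut from a rectangle in $\mathcal C$ by at most six polynomial inequalities, strict or not. This is a V-C class. Hence the number $N_n$ of distinct sets $\{i:X_i\in S\}$, $S\in\mathcal S$, is bounded by a power of $n$. Let $w\in[0,B]^n$ be the least-norm minimizer of the convex function
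$$\Delta_n(w)=\sup_{S\in\mathcal S}\frac{\big|n^{-1}\sum_{X_i\in S}w_i-|S|\big|}{\sqrt{\lambda_n|S|}+\lambda_n}. \tag{2.1}$$
These are calibration weights in the spirit of Deville and Särndal (1992). They remove the need to estimate the density of $X$.

**Accepted triples.** For $j=0,1$, with $\delta^0=1$, let $\varphi_{j,\theta}(x)$ be the function
$$\omega\longmapsto\mathbb E_\theta[\delta^je^{\mathrm i\omega Z}\mid X=x].$$
For functions of $\omega$, let $\|\cdot\|$ and $\|\cdot\|_*$ be the $L^2$ norms under $\mathcal N(0,1)$ and $\mathcal N(0,2)$. A triple $\theta$ is *accepted* if, for all $S\in\mathcal S$ and $j=0,1$,
$$\Big\|\sum_{X_i\in S}w_i\big\{\delta_i^je^{\mathrm i\omega Z_i}-\varphi_{j,\theta}(X_i)\big\}\Big\|_*\le\Big(1+\sqrt{2\log(2n^2N_n)}\Big)\Big(\sum_{X_i\in S}w_i^2\Big)^{1/2}. \tag{2.2}$$

**Selection.** A triple is *$h$-regular* if, on every cube of side $h$ in $\mathcal C$, each of $a$ and $b$ is uniformly within $\varepsilon_h$ of a polynomial. It is then $h'$-regular for all $h'<h$. Let $\mathcal A_n(h)$ be the set of accepted $h$-regular members of $\Theta$.

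Let $\hat h$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $\mathcal A_n(h)\neq\emptyset$. The estimator is any
$$(\hat a,\hat b,\hat Q)\in\mathcal A_n(\hat h), \tag{2.3}$$
with $\hat a=\hat b=0$ if no member of $\Theta$ is accepted. We estimate (1.3) by $e^{\hat a(x)-\hat a(x')}$.

Choosing the simplest fit that passes multiscale tests is an idea found in Nemirovski (2000) and Davies and Kovac (2001). Our purpose is to determine the attainable accuracy, and we do not claim an efficient algorithm for (2.3).

## 3. Hypotheses and main results

We use the following hypotheses.

**X.** The covariate has a density $f\ge1/B$ on $\mathcal C$.

**C.** The functions $a,b$ are continuous and bounded by $B$ in absolute value, and one of the following holds.

- *i)* $b=0$, and $\|\omega\,\varphi_{1,\theta}(x)\|\ge1/B$ for all $x\in\mathcal C$.
- *ii)* $\|\omega\{\alpha\varphi_{1,\theta}(x)+\beta\varphi_{0,\theta}(x)\}\|\ge(\alpha^2+\beta^2)^{1/2}/B$ for all $x\in\mathcal C$ and $\alpha,\beta\in\mathbb R$.

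Let $\Theta_1$ and $\Theta_2$ be the classes of triples satisfying **C** *i)* and **C** *ii)*.

For $0<s\le k+1$, let $\mathcal H(s,L)$ be the class of continuous functions that are within $Lh^s$ of a polynomial on every cube of side $h$, for all $h\le1$. By Taylor's formula, it contains a Hölder ball of order $s$ with radius proportional to $L$.

### 3.1 Discussion of the hypotheses

1. Every triple with $b=0$ and $\mathbb P(\delta=1\mid X=x)>0$ for all $x$ belongs to $\Theta_1$ for some $B$. Indeed, the norm in **C** *i)* is a function of $a(x)$ whose values and one-sided limits on the compact range of $a$ all come from nonzero measures. Its infimum is therefore positive. In particular, follow-up need not cover the support of $T$.

2. The norm in **C** *ii)* vanishes for some $(\alpha,\beta)\ne0$ exactly when $Y$ and $\delta$ are independent given $X=x$. This is the characteristic property of the model of Koziol and Green (1976). If it occurs at no $x$ and $\eta-\xi$ has no atoms, then by continuity $\theta\in\Theta_2$ for some $B$.

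3. The inequalities in **C** concern only the law of the observations. No exclusion restriction is used in $\Theta_2$, and $d=1$ is allowed.

4. No smoothness of $f$ is required. A continuous covariate is needed, since discrete covariates generally give only bounds (Honoré and Lleras-Muney, 2006).

### 3.2 Results

**Theorem 1.** *Assume **X**, and let $\Theta$ be $\Theta_1$ or $\Theta_2$. There is a constant $M$, depending only on $(d,k,B)$, such that for all $n\ge2$ and $\theta\in\Theta$ the following hold with probability at least $1-2n^{-2}$.*

*i) The true triple is accepted. For every $h\in(0,1]$, any two members of $\mathcal A_n(h)$ satisfy*
$$\operatorname{osc}(a_1-a_2)+\operatorname{osc}(b_1-b_2)\le M\varepsilon_h .$$

*ii) For every $(s,L)$ such that $a,b\in\mathcal H(s,L)$,*
$$\operatorname{osc}(\hat a-a)+\operatorname{osc}(\hat b-b)\le M\max\big\{L^{d/(2s+d)}\lambda_n^{s/(2s+d)},\ \lambda_n^{1/2}\big\}.$$

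By the Borel–Cantelli lemma, it follows that
$$\sup_{x,x'\in\mathcal C}\left|\frac{e^{\hat a(x)-\hat a(x')}}{r(x)/r(x')}-1\right|=O_{a.s.}\left\{\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}\right\}.$$

**Remark 1.** The estimator uses $k$ and $B$, but not $s$ or $L$. If $a$ and $b$ are polynomials, as in the linear accelerated failure time model, then $L=0$ and the rate is $\sqrt{\log n/n}$.

The rate for $L>0$ is that of Stone (1982) for complete data, and it cannot be improved.

**Theorem 2.** *Let $B$ exceed a suitable absolute constant, let $X$ be uniform, and let $\Theta$ be $\Theta_1$ or $\Theta_2$. For $0<s\le k+1$ and $L>0$, there is $c>0$ such that, for all large $n$ and every estimator $\bar a$,*
$$\sup_{\theta\in\Theta:\ a,b\in\mathcal H(s,L)}\mathbb P_\theta\big(\operatorname{osc}(\bar a-a)\ge c\lambda_n^{s/(2s+d)}\big)\ge\tfrac12 .$$

We next show that the situation excluded by **C** *ii)* is the actual obstruction. Call two triples *equivalent* if they give the same law of $(X,Y,\delta)$. Put
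$$\mathcal K=\{x:\ \mathbb P(\delta=0\mid X=x)>0,\ \text{and $Y,\delta$ are independent given }X=x\}.$$

**Theorem 3.** *Assume **X**. Let $a,b$ be Lipschitz and let $Q$ be arbitrary.*

*i) Every equivalent triple with Lipschitz $\tilde a,\tilde b$ has $\nabla\tilde a=\nabla a$ almost everywhere outside $\mathcal K$.*

*ii) Some equivalent triple with Lipschitz $\tilde a,\tilde b$ has $\nabla\tilde a\ne\nabla a$ almost everywhere on $\mathcal K\cap\{\nabla a\ne\nabla b\}$.*

*Thus, if $\nabla a\ne\nabla b$ almost everywhere, the ratios (1.3) are identified among Lipschitz models if and only if $|\mathcal K|=0$.*

Part *i)* is a form of the rank argument of Lee and Lewbel (2013) that needs no smoothness of $Q$. The new statement is the converse *ii)*.

### 3.3 Confidence bands

Suppose that $a,b\in\mathcal H(s,L)$ with $(s,L)$ known, and take the largest $h\le1$ with $Lh^s\le\varepsilon_h$. Consider the intervals
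$$\Big[\inf_{\tilde\theta\in\mathcal A_n(h)}e^{\tilde a(x)-\tilde a(x')},\ \sup_{\tilde\theta\in\mathcal A_n(h)}e^{\tilde a(x)-\tilde a(x')}\Big],\qquad x,x'\in\mathcal C.$$
By Theorem 1, with probability at least $1-2n^{-2}$, they cover all the ratios $r(x)/r(x')$ simultaneously, and their endpoints differ by a factor of at most $e^{M\varepsilon_h}$. This holds for every $n\ge2$, and the construction does not involve $M$.

### 3.4 Return to the level of the regression function

One constant factor in $r$ remains to be determined. Let $x_*$ minimize $a-b$, so that censoring is lightest at $x_*$. With $W=1/Y$, define for $y\ge0$
$$\Psi_+(y)=\mathbb E\Big[\delta(W-yW^2)+(1-\delta)\max_{0\le v\le W}(v-yv^2)\ \Big|\ X=x_*\Big].$$
Define $\Psi_-$ in the same way with a minimum.

**Theorem 4.** *Assume **X** and **C**. Suppose that $\mathbb E[W^2\mid X=x_*]<\infty$ and $\mathbb P(T=C\mid X=x_*)=0$. Then $\Psi_\pm$ have unique zeros $0<r_-\le r_+<\infty$. As $\tilde Q$ ranges over the laws for which $(a,b,\tilde Q)$ is equivalent to $\theta$, the values of $r(x_*)$ form an interval with closure $[r_-,r_+]$.*

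These are bounds in the manner of Peterson (1976), but they need only be computed at $x_*$. If there is no censoring at that point, all of $r$ is identified. Otherwise the proof shows that the data put no upper bound on $\mathbb E[T\mid X=x]$, while $r$ is still confined to a bounded interval.

## 4. Examples

**Log-normal times.** Let $(\xi,\eta)$ be Gaussian with unequal variances and any correlation. Given $X=x$, the probability $\mathbb P(\delta=1\mid Y<y)$ tends to $0$ or $1$ as $y\to0$, whereas $0<\mathbb P(\delta=1)<1$. Hence $\theta\in\Theta_2$ for some $B$, whatever the continuous functions $a$ and $b$.

**Exponential times.** For $l\ge1$, define $Q_l$ by
$$\mathbb P(\xi>y,\ \eta>y')=\exp\{-(e^{ly}+e^{ly'})^{1/l}\}.$$
Put $t=a(x)-b(x)$. Given $X=x$, the variable $Ye^{-b(x)}$ is exponential with rate $(1+e^{-lt})^{1/l}$. It is independent of $\delta$, which has mean $\bar\mu_l(t)=1/(1+e^{lt})$. Thus $\mathcal K=\mathcal C$. Theorem 1 applies if $b$ is known to be zero, and Theorem 3 *ii)* applies if it is not.

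**A single exceptional level.** Let $Q=(Q_1+Q_2)/2$, $a(x)=x_1-\frac12$ and $b=0$, with $X$ uniform. The two exponential rates differ, so $Y$ and $\delta$ are independent only where $\bar\mu_1=\bar\mu_2$. Hence $\mathcal K=\{x_1=\frac12\}$ and the ratios (1.3) are identified. Yet for $d\le2$ the rate of Theorem 1 is lost, so **C** *ii)* cannot be replaced by identifiability alone.

**Proposition 1.** *Let $\theta$ be this triple, $1\le s\le k+1$ and $L>0$. There are $c>0$ and triples $\theta_n$, with $a_n,b_n\in\mathcal H(s,L)$ and the same set $\mathcal K$, such that the following holds for large $n$. Under $\theta$ or under $\theta_n$, any estimator of the first component has oscillation error at least $cn^{-s/(2s+3)}$ with probability at least $1/3$.*

## 5. Auxiliary results and proofs

In the proof of Theorem 1, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $(d,k,B)$. The interval $[t,t']$ has its endpoints in either order.

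Put $u=a-b$, $z(x)=(u(x),b(x))$ and $D=\eta-\xi$. Let $\mu$ be the law of $D$, and set
$$Z_t=\min(t+\xi,\eta),\qquad\delta_t=\mathbf 1\{D\ge t\},\qquad \varphi_j(t,\beta)=\mathbb E\big[\delta_t^je^{\mathrm i\omega(\beta+Z_t)}\big].$$
Then $\varphi_{j,\theta}(x)=\varphi_j(z(x))$. We regard $\|\cdot\|$ as the norm of a real Hilbert space. Write $\Phi=\varphi_0$, and define a linear map on $\mathbb R^2$ by
$$J(z)v=\mathrm i\omega\{v_1\varphi_1(z)+v_2\varphi_0(z)\}.$$
Let $E=\mathbb R\times\{0\}$ for $\Theta_1$, and $E=\mathbb R^2$ for $\Theta_2$. Multiplication by $e^{\mathrm i\omega\beta}$ is an isometry, so **C** gives
$$\|J(t,\beta)v\|\ge|v|/B\qquad(t\in u(\mathcal C),\ \beta\in\mathbb R,\ v\in E). \tag{5.1}$$
For $z=(t,\beta)$ and $z'=(t',\beta')$, the definitions give $\|J(z)\|\le\sqrt2$ and
$$|\varphi_j(z)-\varphi_j(z')|\le2|\omega||z-z'|+j\,\mu[t,t'],\qquad\|J(z)-J(z')\|\lesssim|z-z'|+\mu[t,t']. \tag{5.2}$$
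Along any Lipschitz curve $z_\tau=(t_\tau,\beta_\tau)$,
$$\Phi(z_1)-\Phi(z_0)=\int_0^1J(z_\tau)\dot z_\tau\,d\tau . \tag{5.3}$$
Indeed, for fixed $(\xi,\eta)$ the derivative of $Z_{t_\tau}$ is $\delta_{t_\tau}\dot t_\tau$ almost everywhere, because $\dot t_\tau=0$ almost everywhere on $\{t_\tau=D\}$. Taking expectations gives (5.3).

### Proof of Theorem 1

The first lemma contains all the probability. The other five are deterministic.

**Lemma 1.** *With probability at least $1-2n^{-2}$, the true triple is accepted and $\Delta_n(w)\lesssim1$.*

*Proof.* Condition on the covariates and fix $S$ and $j$. Put $\sigma^2=\sum_{X_i\in S}w_i^2$. The left side of (2.2) has mean at most $\sigma$, and changing observation $i$ changes it by at most $2w_i$. By the bounded differences inequality (McDiarmid, 1989), when $\sigma>0$ it reaches $(1+y)\sigma$ with probability at most $e^{-y^2/2}$. A union bound over $2N_n$ cases gives acceptance with probability at least $1-n^{-2}$.

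For the weights, use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1). They imply that, with probability at least $1-n^{-2}$,
$$|P_n(A)-P(A)|\lesssim\sqrt{\lambda_nP(A)}+\lambda_n$$
for all $A$ in a V-C class, with a constant depending only on its dimension. Draw auxiliary Bernoulli variables $\iota_i$ with conditional means $1/(Bf(X_i))$. Then $\mathbb P(X_i\in S,\iota_i=1)=|S|/B$. Applied to the sets $S\times\{1\}$, the inequality gives $\Delta_n(B\iota)\lesssim1$. Finally $\Delta_n(w)\le\Delta_n(B\iota)$. ∎

Work from now on with $\Delta_n(w)\lesssim1$. Fix $h$ and any two triples $\theta,\tilde\theta\in\mathcal A_n(h)$. A tilde marks objects belonging to $\tilde\theta$. Write $\varepsilon=\varepsilon_h$. We may assume $\varepsilon\le1$, since otherwise part *i)* follows from boundedness.

In Lemmas 2–4, $I$ is a cube of side $h$, **rescaled to the unit cube**. Let $m$ put mass $w_i/(nh^d)$ at each $X_i\in I$. By (2.1) and (2.2), for $S\in\mathcal S$ in these coordinates,
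$$\big|m(S)-|S|\big|\lesssim\varepsilon,\qquad\Big\|\int_S\{\tilde\varphi_j(\tilde z)-\varphi_j(z)\}\,dm\Big\|_*\lesssim\varepsilon. \tag{5.4}$$

**Lemma 2.** *Let $p=(p_1,p_2)$ and $\tilde p$ be polynomial maps within $K_0\varepsilon$ of $z$ and $\tilde z$ on $I$, where $K_0\lesssim1$. Put $\zeta(t)=\mu[t-K_0\varepsilon,t+K_0\varepsilon]$, and define $\tilde\zeta$ likewise. Let $g=G\mathbf 1_S$, where $G$ is a polynomial and $S$ is cut from a rectangle by at most two polynomial inequalities. For $U=1$ or $U=e^{-\mathrm i\omega p_2}$,*
$$\Big\|(1+|\omega|)\int gU\{\tilde\varphi_j(\tilde p)-\varphi_j(p)\}\,dx\Big\|\lesssim\varepsilon\|G\|_\infty+j\int|g|\{\zeta(p_1)+\tilde\zeta(\tilde p_1)\}\,dx .$$

*Proof.* First let $S'$ be a set defined with at most four inequalities. By (5.2), replacing $z$ by $p$ in the integral over $S'$ in (5.4) costs at most $O(\varepsilon)+j\int_{S'}\zeta(p_1)\,dm$. Moreover,
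$$\int_{S'}\zeta(p_1)\,dm=\int m\big(S'\cap\{|p_1-t|\le K_0\varepsilon\}\big)\,\mu(dt)\le\int_{S'}\zeta(p_1)\,dx+O(\varepsilon).$$

Next we replace $dm$ by $dx$. The function $\varphi_j(p)$ is the expectation of
$$e^{\mathrm i\omega\xi}e^{\mathrm i\omega(p_1+p_2)}\mathbf 1\{p_1\le D\}+(1-j)e^{\mathrm i\omega\eta}e^{\mathrm i\omega p_2}\mathbf 1\{p_1>D\}.$$
For a polynomial $P$ with $|P|\le M_0$,
$$e^{\mathrm i\omega P}=e^{-\mathrm i\omega M_0}+\mathrm i\omega\int_{-M_0}^{M_0}e^{\mathrm i\omega y}\mathbf 1\{P>y\}\,dy. \tag{5.5}$$
Here $M_0\lesssim1$, and only sets with at most six inequalities appear. By (5.4), the replacement costs $O((1+|\omega|)\varepsilon)$. The same steps apply to $\tilde\theta$, so
$$\Big\|\int_{S'}\{\tilde\varphi_j(\tilde p)-\varphi_j(p)\}\,dx\Big\|_*\lesssim\varepsilon+j\int_{S'}\{\zeta(p_1)+\tilde\zeta(\tilde p_1)\}\,dx.$$

Now write $G=\int_0^{\|G\|_\infty}(\mathbf 1\{G>y\}-\mathbf 1\{-G>y\})\,dy$, and expand $U$ by (5.5). This adds at most two inequalities to those defining $S$. Integrate the last bound, and use $\|(1+|\omega|)^2\psi\|\lesssim\|\psi\|_*$. ∎

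We need three facts about a polynomial map $P$ on the unit cube.

**(P1)** Its first and second derivatives are $O(\operatorname{osc}P)$.

**(P2)** Given $\sigma,\vartheta>0$, there is $c=c(\sigma,\vartheta,d,k)>0$ with the following property. Every subcube of side $\sigma$ contains a subcube of side $c$ on which $|\partial_lP-v|\le\vartheta|v|$, for some coordinate $l$ and some value $v$ of $\partial_lP$ with $|v|\ge c\operatorname{osc}P$.

**(P3)** If $P$ is real and $\psi\ge0$, then $\int\psi(P)|\nabla P|\,dx\lesssim\int_{\mathbb R}\psi$.

Fact (P1) is equivalence of norms on polynomials modulo constants. The same equivalence shows that the largest partial derivative on a subcube of side $\sigma$ has size at least $c(\sigma)\operatorname{osc}P$. Taking this value as $v$ and using (P1) gives (P2). For (P3), note that on a line parallel to an axis, $P$ is constant or takes each value at most $k$ times.

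We now choose the approximations. Let
$$\ell=\operatorname{osc}_Iu,\qquad t_I=\tfrac12\big(\max_Iu+\min_Iu\big).$$
If $\ell\le32\varepsilon$, call $I$ *flat* and take $p_1\equiv t_I$. Otherwise take a polynomial $p_1$ within $2\varepsilon$ of $u$. Take $p_2$ within $\varepsilon$ of $b$, with $p_2=0$ for $\Theta_1$. Define $\tilde t_I$ and $\tilde p$ in the same way. Lemma 2 applies with $K_0=17$.

If $I$ is not flat, the range of $p_1$ contains $[t_I-3\ell/8,\,t_I+3\ell/8]$ and $|\nabla p_1|\lesssim\ell$. This gives a fourth fact.

**(P4)** For every subinterval of $[t_I-3\ell/8,\,t_I+3\ell/8]$ of length $\sigma\ell$, some subcube of side $\gtrsim\sigma$ is mapped by $p_1$ into its interior.

**Lemma 3.** $\operatorname{osc}_I(\tilde z-z)\lesssim\varepsilon$.

*Proof.* By symmetry, assume $\operatorname{osc}\tilde p_1\le\operatorname{osc}p_1$. The polynomial $q=\tilde p-p$ takes values in $E$. Let $N$ be a large integer depending only on $(d,k,B)$.

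If $I$ is not flat, divide $[t_I-\ell/4,t_I+\ell/4]$ into $N$ equal parts. One has an interior of $\mu$-mass at most $1/N$, and (P4) gives a subcube mapped into that interior. If $I$ is flat, start with the whole cube. In both cases, shrink the cube until $p$ varies by at most $1/N$ on it. Let $z_0$ be the value of $p$ at its centre. The first coordinate of $z_0$ lies in $u(I)$, and $\|J(p)-J(z_0)\|\lesssim1/N$ on this cube. In the flat case this holds because only the factor $e^{\mathrm i\omega p_2}$ varies.

Apply (P2) to $p_1$ with $\vartheta=1/2$, and then to $q$ with $\vartheta=1/N$. For $N$ large enough, we obtain a cube $R$ of side $\gtrsim1$, a coordinate $l$ and a vector $v\in E$ with $|v|\gtrsim\operatorname{osc}q$, such that on $R$
$$|\nabla\tilde p_1|\lesssim|\nabla p_1|,\qquad\|J(p)\partial_lq-J(z_0)v\|\le|v|/(2B). \tag{5.6}$$

Let $\chi$ be zero outside $R$. On $R$, let it be the tent function of $x_l$ that vanishes on the two corresponding faces and has integral one. Integration by parts and (5.3) give
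$$-\int\partial_l\chi\,\{\tilde\Phi(\tilde p)-\Phi(p)\}=\int\chi\,J(p)\partial_lq+\int\chi\,\{\tilde J(\tilde p)-J(p)\}\partial_l\tilde p .$$
On each half of $R$, both $\partial_l\chi$ and $\chi\,\partial_l\tilde p$ are bounded polynomials of degree at most $k$. By Lemma 2 the left side is $O(\varepsilon)$, and the last term has norm
$$\lesssim\varepsilon+\int_R|\nabla\tilde p_1|\{\zeta(p_1)+\tilde\zeta(\tilde p_1)\}\lesssim\varepsilon .$$
Here we used (5.6), (P3) and $\int\zeta=\int\tilde\zeta=2K_0\varepsilon$. By (5.1) and (5.6), the remaining term has norm at least $|v|/(2B)$. Hence $\operatorname{osc}q\lesssim\varepsilon$. ∎

Let $c_I=(\gamma_I,\beta_I)\in E$, where $\gamma_I=\tilde t_I-t_I$ and $\beta_I$ is the value of $\tilde b-b$ at the centre of $I$. The number $\gamma_I$ lies between the extremes of $\tilde u-u$ on $I$. Lemma 3 therefore gives
$$\sup_I|\tilde z-z-c_I|\lesssim\varepsilon. \tag{5.7}$$
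It remains to show that $c_I$ hardly depends on $I$. For this we need a finer estimate on increments. Put
$$F(t,c)=\tilde\Phi\big((t,0)+c\big)-\Phi(t,0),\qquad\rho_I=\max(\ell/4,\,8\varepsilon).$$

**Lemma 4.** *There is $K\lesssim1$ such that, whenever $|t-t_I|\le\rho_I$,*
$$\|F(t,c_I)\|\le K\varepsilon,\qquad\|F(t,c_I)-F(t_I,c_I)\|\lesssim\varepsilon\{\rho_I+\mu(V)+\tilde\mu(V+\gamma_I)\},$$
*where $V$ is the closed $K\varepsilon$-neighbourhood of $[t_I,t]$.*

*Proof.* By (5.7), we may apply Lemma 2 with the new choice $\tilde p=p+c_I$, a larger $K_0$, and $U=e^{-\mathrm i\omega p_2}$. We take $K\ge K_0$. Write $F(t)=F(t,c_I)$ and
$$F'(t)=\mathrm i\omega\{\tilde\varphi_1((t,0)+c_I)-\varphi_1(t,0)\},\qquad\psi(t)=\zeta(t)+\tilde\zeta(t+\gamma_I).$$
By (5.3), $F$ is an integral of $F'$. Lemma 2 gives
$$\Big\|\int gF(p_1)\Big\|\lesssim\varepsilon\|G\|_\infty,\qquad\Big\|\int gF'(p_1)\Big\|\lesssim\varepsilon\|G\|_\infty+\int|g|\psi(p_1). \tag{5.8}$$

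If $I$ is flat, take $g=1$. Then $\|F(t_I)\|\lesssim\varepsilon$ and $\|F'(t_I)\|\lesssim\varepsilon+\psi(t_I)$. By (5.2), $\|F'\|\lesssim\varepsilon+\mu(V)+\tilde\mu(V+\gamma_I)$ on $[t_I,t]$. This interval has length at most $8\varepsilon$, and both claims follow.

Otherwise let $t_-\le t_+$ be the endpoints of $[t_I,t]$. By (P4), there are subcubes $R$ and $R+y$ of side $\gtrsim1$ on which $p_1\le t_I-\rho_I$ and $p_1\ge t_I+\rho_I$, respectively. Apply (5.3) to $p_1$ clipped to $[t_-,t_+]$. For $x\in R$ this gives
$$F(t_+)-F(t_-)=\int_0^1\big[\mathbf 1\{t_-<p_1<t_+\}\,(y\cdot\nabla p_1)\,F'(p_1)\big](x+\tau y)\,d\tau .$$
Average over $x\in R$. For each $\tau$, use (5.8) with $G=y\cdot\nabla p_1$ and $S=(R+\tau y)\cap\{t_-<p_1<t_+\}$. By (P3) and Fubini's theorem,
$$\|F(t_+)-F(t_-)\|\lesssim\varepsilon\ell+\int_{t_-}^{t_+}\psi\lesssim\varepsilon\{\rho_I+\mu(V)+\tilde\mu(V+\gamma_I)\}.$$
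This is the second claim. It shows that $F$ varies by $O(\varepsilon)$ on $[t_I-\rho_I,t_I+\rho_I]$. For the first claim, apply (5.8) to the indicator of a subcube of side $\gtrsim1$ that $p_1$ maps into this interval. ∎

**Lemma 5.** *The range $u(\mathcal C)$ can be divided into $O(1)$ closed intervals with disjoint interiors and the following property. If $z=(t,\beta)$ and $z'=(t',\beta')$ have $t,t'$ in the same interval and $z-z'\in E$, then*
$$\|\Phi(z)-\Phi(z')\|\gtrsim\min(1,|z-z'|).$$

*Proof.* Suppose first that $t=t'$ and $\beta\ne\beta'$, so that $E=\mathbb R^2$. Since $|\Phi|\le1$ and $\|\omega\Phi(t,0)\|\ge1/B$, the Cauchy–Schwarz inequality gives $\|\Phi(t,0)\|\gtrsim1$. For $y\neq0$ and $\sigma\le1$, the set
$$\{\omega:|e^{\mathrm i\omega y}-1|\le\sigma\min(1,|y|)\}$$
consists of intervals of length $O(\sigma\min(1,|y|)/|y|)$, spaced $2\pi/|y|$ apart. Its Gaussian measure is $O(\sigma)$, uniformly in $y$. Taking $\sigma$ to be a small constant gives
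$$\|\Phi(t,\beta)-\Phi(t,\beta')\|\gtrsim\min(1,|\beta-\beta'|). \tag{5.9}$$

Now divide $u(\mathcal C)$ into $O(1/\vartheta)$ intervals of length at most $\vartheta$ whose interiors have $\mu$-mass at most $\vartheta$. Large atoms become endpoints. Let $t\ne t'$ lie in one interval. We may assume $\|\Phi(z)-\Phi(z')\|\le\vartheta$, since otherwise the claim holds.

As $\Phi$ is Lipschitz, (5.9) gives $|\beta-\beta'|\lesssim\vartheta$ when $\vartheta$ is small. The open segment from $z$ to $z'$ lies over the interior of the interval. By (5.2), on this segment $J$ is within $O(\vartheta)$ of its value at the midpoint. Then (5.1) and (5.3) give
$$\|\Phi(z)-\Phi(z')\|\ge\{1/B-O(\vartheta)\}\,|z-z'|.$$
It suffices to fix a small constant $\vartheta$. ∎

Apply Lemma 5 to both triples. The products of their intervals divide $u(\mathcal C)\times\tilde u(\mathcal C)$ into $O(1)$ closed *boxes*.

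Call a pair $(t,c)$, with $c=(\gamma,\beta)\in E$ and $|\beta|\le2B$, *matched* if $\|F(t,c)\|\le K\varepsilon$. Its *position* is $(t,\tilde t)$, where $\tilde t=t+\gamma$. Any two matched pairs satisfy
$$\|\tilde\Phi(\tilde t,\beta)-\tilde\Phi(\tilde t',\beta')\|\le2K\varepsilon+|t-t'|,\qquad\|\Phi(t,-\beta)-\Phi(t',-\beta')\|\le2K\varepsilon+|\tilde t-\tilde t'|.$$
The second bound uses $\|F(t,c)\|=\|\tilde\Phi(\tilde t,0)-\Phi(t,-\beta)\|$. If the two positions lie in the same box, Lemma 5 yields
$$|t-t'|+|c-c'|\lesssim\varepsilon+\min\big(|t-t'|,\ |\tilde t-\tilde t'|\big). \tag{5.10}$$

**Lemma 6.** *For any two cubes $I,I'\subset\mathcal C$ of side $h$, $|c_I-c_{I'}|\lesssim\varepsilon$.*

*Proof.* Slide a cube along a segment from $I$ to $I'$, and let $t(\tau),c(\tau),\rho(\tau)$, $0\le\tau\le1$, be its quantities $t_I,c_I,\rho_I$. The pair $(t(\tau),c(\tau))$ is matched and continuous in $\tau$. Its position stays in $u(\mathcal C)\times\tilde u(\mathcal C)$.

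We claim that every $c(\tau)$ is within $O(\varepsilon)$ either of $c(0)$, or of the $c$-value of a matched pair positioned on an edge of a box. This implies the lemma. By (5.10), the $c$-values on any one edge differ by $O(\varepsilon)$. The connected set $c([0,1])$ is then covered by $O(1)$ balls of radius $O(\varepsilon)$, so its diameter is $O(\varepsilon)$.

Fix $\tau$. Let $\tau_*$ be the last time in $[0,\tau]$ at which the position is on an edge, or $0$ if there is none. During $[\tau_*,\tau]$ the position stays in one box $\mathcal B$. Assume $t(\tau)\le t(\tau_*)$; in the other case, move downwards in what follows.

*Step 1: a monotone chain.* Put $\tau_1=\tau$ and $y_0=t(\tau)$. Given $\tau_j\in[\tau_*,\tau]$ with $t(\tau_j)=y_{j-1}$, write $c_j=(\gamma_j,\beta_j)=c(\tau_j)$ and $\rho_j=\rho(\tau_j)$. Let $y_j$ be the largest number
$$y\le\min\{y_{j-1}+\rho_j,\ t(\tau_*)\}\quad\text{with}\quad(y,y+\gamma_j)\in\mathcal B .$$
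Stop if $y_j=t(\tau_*)$ or $y_j<y_{j-1}+\rho_j$. Otherwise the intermediate value theorem provides $\tau_{j+1}\in[\tau_*,\tau]$ with $t(\tau_{j+1})=y_j$.

Every step but the last has length $\rho_j\ge8\varepsilon$. So the chain stops at some index $N$, and $\sum_{j\le N}\rho_j\lesssim1$. By Lemma 4, all pairs $(y,c_j)$ with $y\in[y_{j-1},y_j]$ are matched, and they are positioned in $\mathcal B$.

At the end, either $(y_N,c_N)$ is positioned on an edge, or $y_N=t(\tau_*)$ and $|c_N-c(\tau_*)|\lesssim\varepsilon$ by (5.10). It is therefore enough to prove $|c_N-c_1|\lesssim\varepsilon$.

*Step 2: the errors are summable.* Applying (5.10) to $(y_j,c_j)$ and $(y_j,c_{j+1})$ gives $|c_{j+1}-c_j|\le K'\varepsilon$ with $K'\lesssim1$. Let $V_j$ be the closed $(K+K')\varepsilon$-neighbourhood of $[y_{j-1},y_j]$, and put
$$\nu_j=\rho_j+\mu(V_j)+\tilde\mu(V_j+\gamma_j).$$
Suppose that $V_i$ meets $V_j$, or that $V_i+\gamma_i$ meets $V_j+\gamma_j$. By (5.10), the intervals $[y_{i-1},y_i]$ and $[y_{j-1},y_j]$ are then $O(\varepsilon)$ apart, so $|i-j|\lesssim1$. Both families thus have bounded overlap. Since $\mu$ and $\tilde\mu$ are probability measures,
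$$\sum_{j\le N}\nu_j\lesssim1. \tag{5.11}$$

*Step 3: telescoping.* Let $F_j=F(y_{j-1},c_j)$, so that $\|F_j\|\le K\varepsilon$. Let $J_j$ be the restriction of $\tilde J((y_{j-1},0)+c_j)$ to $E$. By (5.1), it has the left inverse $\Lambda_j=(J_j^*J_j)^{-1}J_j^*$, of norm at most $B$.

For $j<N$, consider the segment from $(y_j,0)+c_j$ to $(y_j,0)+c_{j+1}$. By (5.2), along it the restriction of $\tilde J$ to $E$ is within $O(\nu_j)$ of $J_j$. In particular $\|J_{j+1}-J_j\|\lesssim\nu_j$, and hence $\|\Lambda_{j+1}-\Lambda_j\|\lesssim\nu_j$. By (5.3) and Lemma 4,
$$\begin{aligned}F_{j+1}-F_j&=\{F(y_j,c_{j+1})-F(y_j,c_j)\}+\{F(y_j,c_j)-F(y_{j-1},c_j)\}\\&=J_j(c_{j+1}-c_j)+O(\varepsilon\nu_j).\end{aligned}$$
Applying $\Lambda_j$ gives
$$c_{j+1}-c_j=\Lambda_{j+1}F_{j+1}-\Lambda_jF_j+O(\varepsilon\nu_j).$$
Summing over $j<N$ and using (5.11), we obtain $|c_N-c_1|\lesssim\varepsilon$. ∎

Lemmas 1 and 6, together with (5.7), prove part *i)*.

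For part *ii)*, let $h$ be the largest dyadic number in $(0,1]$ with $Lh^s\le\varepsilon_h$. The true triple belongs to $\mathcal A_n(h)$. Hence $\hat h\ge h$, and the estimator also belongs to $\mathcal A_n(h)$. Since
$$\varepsilon_h\le2^{d/2}\max\big\{L^{d/(2s+d)}\lambda_n^{s/(2s+d)},\ \lambda_n^{1/2}\big\},$$
part *i)* completes the proof. ∎

**Remark 2.** The selection in (2.3) can be made measurable. For each dyadic $h$, fix a countable list of $h$-regular members of $\Theta$ that is dense for the $L^1(\mathcal C)$ distance between the maps $x\mapsto(\varphi_{0,\theta}(x),\varphi_{1,\theta}(x))$. Search only these lists and take the first accepted member. The proof of Lemma 1 gives strict inequality in (2.2) whenever its right side is positive. So, almost surely on that event, the list contains an accepted triple whenever the true one is $h$-regular.

### Proof of Theorem 2

Take $b=0$, $\eta=0$, $\xi\sim\mathcal N(0,1)$ and $0\le a\le1$. Then $\delta=\mathbf 1\{Y<1\}$ almost surely, and $\delta$ is not degenerate. By compactness, all these triples lie in $\Theta_1\cap\Theta_2$ once $B$ exceeds an absolute constant.

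Let $h=\lambda_n^{1/(2s+d)}$. Take $N=\lfloor1/h\rfloor^d$ smooth bumps $a_j$ of height $ch^s$, supported in cubes of side $h$ with disjoint interiors. For small $c$ they belong to $\mathcal H(s,L)$, and $\operatorname{osc}(a_i-a_j)=2ch^s$ for $i\ne j$.

The data are a function of the uncensored Gaussian sample. So the Kullback divergence of each hypothesis from $a=0$ is at most $nc^2h^{2s+d}/2=(c^2/2)\log n$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any test between the $N$ hypotheses has maximal error probability at least
$$1-\frac{(c^2/2)\log n+\log2}{\log N}.$$
This exceeds $1/2$ for small $c$ and large $n$. An estimator with error below $ch^s$ determines the hypothesis, which proves the theorem. ∎

### Proof of Theorem 3

The converse rests on the following construction. Put $\bar\mu(t)=\mathbb P(D\ge t)$.

**Lemma 7.** *Let $A$ be a bounded Borel set on which $\mu$ is absolutely continuous. Suppose that $Z_t$ and $\delta_t$ are independent for every $t\in A$. Let $\kappa:\mathbb R\to[0,\frac12]$ be measurable and vanish outside $A$, and put*
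$$\phi(t)=t-\int_{-\infty}^t\kappa,\qquad\sigma(t)=-\int_{-\infty}^t\kappa\bar\mu .$$
*Then there is a law $\tilde Q$ under which $(\tilde Z_{\phi(t)},\tilde\delta_{\phi(t)})$ is distributed as $(Z_t+\sigma(t),\delta_t)$ for every $t$.*

*Proof.* Given $D=t$, let $\eta^*$ equal $\eta$ with probability $1-\kappa(t)$, and otherwise let it be a fresh draw from the law of $Z_t$. Let $\tilde Q$ be the law of
$$\tilde\eta=\eta^*+\sigma(D),\qquad\tilde\xi=\tilde\eta-\phi(D).$$
Thus $\tilde D=\phi(D)$, and $\phi$ is increasing and bi-Lipschitz.

Fix $\omega$. Let $\psi_j(t)=\mathbb E[e^{\mathrm i\omega Z_t}\mathbf 1\{\delta_t=j\}]$ and $\psi=\psi_0+\psi_1$. By (5.3), $\psi'=\mathrm i\omega\psi_1$ almost everywhere. The function $\psi_0(t)=\mathbb E[e^{\mathrm i\omega\eta}\mathbf 1\{D<t\}]$ has bounded variation, with $|d\psi_0|\le d\mu$.

On $A$, independence gives $\psi_1=\bar\mu\psi$ and $\psi_0=(1-\bar\mu)\psi$. Differentiating the second identity at almost every point of $A$, we obtain
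$$d\psi_0=\psi\,d\mu+\mathrm i\omega\bar\mu\psi_0\,dt\qquad\text{as measures on }A.$$
Therefore
$$\begin{aligned}\tilde\psi_0(\phi(t))&=\int_{(-\infty,t)}e^{\mathrm i\omega\sigma}\{d\psi_0+\kappa(\psi\,d\mu-d\psi_0)\}\\&=\int_{(-\infty,t)}e^{\mathrm i\omega\sigma}\{d\psi_0+\mathrm i\omega\psi_0\,d\sigma\}=e^{\mathrm i\omega\sigma(t)}\psi_0(t).\end{aligned}$$

It follows that the Lipschitz function $R=\tilde\psi\circ\phi-e^{\mathrm i\omega\sigma}\psi$ also equals $\tilde\psi_1\circ\phi-e^{\mathrm i\omega\sigma}\psi_1$. Since $\sigma'\psi=-\kappa\psi_1$, differentiation gives $R'=\mathrm i\omega\phi'R$ almost everywhere. So $|R|$ is constant. But $|R(t)|\le2\bar\mu(t)\to0$ as $t\to\infty$, whence $R=0$. The two laws thus have the same Fourier transforms. ∎

For part *i)*, equivalence gives $\Phi(z(x))=\tilde\Phi(\tilde z(x))$ everywhere, by continuity, and $J(z(x))=\tilde J(\tilde z(x))$ almost everywhere. Differentiate along coordinate lines using (5.3). With $H_j=\mathbb P(Z\in\cdot\,,\delta=j\mid X=x)$, uniqueness of Fourier transforms gives
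$$\partial_l(\tilde a-a)(x)\,H_1+\partial_l(\tilde b-b)(x)\,H_0=0\quad\text{for almost every }x.$$
If $\partial_l(\tilde a-a)(x)\neq0$, then $H_1$ is a multiple of $H_0$, which means that $x\in\mathcal K$.

For part *ii)*, write $\mathcal K=u^{-1}(A_0)$, where $A_0$ is the Borel set of $t\in u(\mathcal C)$ such that $\bar\mu(t)<1$ and $Z_t,\delta_t$ are independent. Remove from $A_0$ a Lebesgue null set carrying the singular part of $\mu$, and call the result $A$. Apply Lemma 7 with $\kappa=\frac12\mathbf 1_A$, and put
$$\tilde b=b-\sigma(u),\qquad\tilde a=\tilde b+\phi(u). \tag{5.12}$$
These functions are Lipschitz, and $(\tilde a,\tilde b,\tilde Q)$ is equivalent to $\theta$. The gradient of a Lipschitz function vanishes almost everywhere on the preimage of a null set. The chain rule therefore gives, almost everywhere,
$$\nabla(\tilde a-a)=-\tfrac12\{1-\bar\mu(u)\}\,\mathbf 1_{\mathcal K}\,\nabla u .$$
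This is nonzero on $\mathcal K\cap\{\nabla u\ne0\}$. ∎

### Proof of Theorem 4

Hypothesis **C** implies $\mathbb P(\delta=1\mid X=x_*)>0$. So $\Psi_\pm$ are continuous, strictly decreasing, positive at $0$, and tend to $-\infty$. This gives their zeros, and $\Psi_-\le\Psi_+$ gives $r_-\le r_+$.

Let $t_*=u(x_*)$, and let $(a,b,\tilde Q)$ be equivalent to $\theta$. The laws of $(\tilde Z_t,\tilde\delta_t)$ and $(Z_t,\delta_t)$ agree at $t_*$ or along a sequence decreasing to $t_*$. Since $\mu\{t_*\}=0$, the pair $(\tilde Z_{t_*},\delta^\circ)$ is distributed as $(Z_{t_*},\delta_{t_*})$, where $\delta^\circ$ is $\mathbf 1\{\tilde D\ge t_*\}$ in the first case and $\mathbf 1\{\tilde D>t_*\}$ in the second.

At $x_*$, the variable $\tilde T^{-1}$ equals $\tilde Y^{-1}$ when $\delta^\circ=1$, and lies in $(0,\tilde Y^{-1}]$ otherwise. The number $y=\tilde r(x_*)$ solves $\mathbb E[\tilde T^{-1}-y\tilde T^{-2}\mid X=x_*]=0$. Hence $\Psi_-(y)\le0\le\Psi_+(y)$, that is, $r_-\le y\le r_+$.

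Conversely, a subject with $D<t_*$ is censored at every covariate value. On this event we may replace $\xi$ by any value above $\eta-t_*$ without changing the observations. At $x_*$, this lets $T^{-1}$ be any measurable choice in $(0,W)$. Approximate the maximizer in $\Psi_+(r_+)$ or the minimizer in $\Psi_-(r_-)$. By dominated convergence, the resulting values of $r(x_*)$ tend to $r_+$ or $r_-$. Mixtures of these laws give all intermediate values. ∎

### Proof of Proposition 1

Let $h=n^{-1/(2s+3)}$ and $\kappa(t)=c_0h^{s-1}\chi(t/h)$, where $\chi\ge0$ is a smooth even bump supported in $[-1,1]$ and $c_0$ is small. Apply Lemma 7 to $Q_1$ and to $Q_2$. This gives laws $\tilde Q_1,\tilde Q_2$, a common $\phi$, and shifts $\sigma_1,\sigma_2$.

Define $\theta_n$ by the law $(\tilde Q_1+\tilde Q_2)/2$ and by (5.12) with $\sigma=\sigma_1$. The derivatives of order $j\le k+1$ of $a_n-a$ and $b_n$ are $O(c_0h^{s-j})$. So $a_n,b_n\in\mathcal H(s,L)$ for small $c_0$, while $\operatorname{osc}(a_n-a)$ is of exact order $c_0h^s$.

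The observations from the first component have the same law under $\theta$ and $\theta_n$. In the second component, $Z$ is shifted by $(\sigma_2-\sigma_1)(u(x))$. Since $\kappa(\bar\mu_1-\bar\mu_2)$ is odd, this shift vanishes when $|u(x)|\ge h$. Elsewhere it is $O(c_0h^{s+1})$, because $\bar\mu_1(t)-\bar\mu_2(t)=O(|t|)$. For large $n$ the two exponential rates remain distinct, so $\mathcal K$ is unchanged.

The squared Hellinger distance between two translates of a Gumbel law is at most a constant times the squared shift. By convexity, the squared Hellinger distance between the two samples is $O(nc_0^2h^{2s+3})=O(c_0^2)$. For small $c_0$ their total variation distance is at most $1/3$. Every test between them then errs with probability at least $1/3$ under one of the two, which proves the proposition. ∎
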